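\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defas}{\coloneqq}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Periodic Directed Games without a Limit Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-sum games on acyclic directed graphs of bounded degree with i.i.d.\ payoffs on the vertices. We ask whether the value converges when the graph is periodic: every $M$ stages, whatever the players do, the token returns to the orbit of its initial vertex under the automorphism group. The answer is negative. For every non-constant bounded payoff distribution and every $\eps>0$, we construct a periodic graph on which the value almost surely comes infinitely often within $\eps$ of each end of the support. If the distribution is not symmetric, we also construct a periodic graph that is weakly transitive and on which the value almost surely diverges. Our graphs have exponential expansion and finitely many orbits; the vertex-transitive case remains open.
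\end{abstract}

\section{Introduction}

\emph{Directed games} were introduced by Attia, Lichev, Mitsche, Saona and Ziliotto~\cite{ALMSZ} as a counterpart, on general graphs, of the percolation games of Garnier and Ziliotto~\cite{GZ}. The vertices of an acyclic directed graph carry i.i.d.\ payoffs, which both players see in advance. The players move a token alternately for $n$ stages. Player~1 wants the average payoff of the visited vertices to be large and Player~2 wants it to be small. The basic problem is to decide whether the value $V_n$ of this game converges.

Convergence is known for oriented games on $\ZZ^d$~\cite{GZ} and, more generally, for weakly transitive graphs satisfying a sub-exponential expansion condition~\cite{ALMSZ}. It also holds on the $d$-ary tree~\cite{DK,ALMSZ}. Much finer results on the tree were obtained in~\cite{ARS} for uniform $\pm1$ payoffs, and one-player problems on $\ZZ^d$ are studied in~\cite{GV}. The convergence proofs in~\cite{GZ,ALMSZ} rest on one idea: a good strategy for $n$ stages can be followed by another one, because the game that remains looks like the original game. The published counterexamples that we know defeat this idea in one of two ways. Either the graph changes with the depth~\cite[Section~2]{ALMSZ}, or the payoffs have long-range correlations~\cite{Zil,GZ}.

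In this paper, we ask what happens when both possibilities are excluded. The payoffs are i.i.d., and the graph is \emph{periodic}: every $M$ stages the token stands on an automorphic image of its initial vertex, and neither player can prevent this. The players then face the same options in every period. We show that the value can nevertheless oscillate over almost the whole range of the payoffs. A variant of our graph is weakly transitive. Hence the question raised in~\cite{ALMSZ}, whether the value converges on all weakly transitive graphs, has a negative answer already among periodic graphs.

The overall plan comes from Ziliotto's counterexample to stochastic homogenization~\cite{Zil}. There, at alternating scales, one player can reach a long favorable segment unless the opponent pays to prevent it, and the segments are planted in the environment. Here, favorable segments are large deviations of the i.i.d.\ payoffs, and they exist for both players at all scales. The work consists in finding a homogeneous geometry in which the identity of the player who can reach one depends on the scale.

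\section{Preliminaries}

We use the model of~\cite{ALMSZ} and the numbering of its arXiv version. Let $\Gamma$ be a countable acyclic directed graph with bounded in-degrees and out-degrees, in which every vertex has an out-neighbor. Its vertices are called \emph{states}. They carry i.i.d.\ payoffs $(G_z)$ with law $\mu$, known to both players. A token starts at $z_0$. At stage $s\ge1$ it is moved from $z_{s-1}$ to an out-neighbor $z_s$, by Player~1 if $s$ is odd and by Player~2 if $s$ is even. We write $V_n=V_n(z_0)$ for the value of the finite game in which Player~1 maximizes and Player~2 minimizes $\frac1n\sum_{s=1}^n G_{z_s}$.

Throughout, the smallest and largest points of the support of $\mu$ are $0$ and $1$. Every non-constant bounded distribution takes this form after an increasing affine map.

\subsection{Periodic games}

\begin{definition}
The graph $\Gamma$ is \emph{periodic with period $M$} if one can assign an integer \emph{level} to each state so that:
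\begin{enumerate}[(i)]
\item the level increases by one along every edge;
\item the automorphism group of $\Gamma$ has finitely many orbits, and all states whose level is divisible by $M$ lie in the same orbit.
\end{enumerate}
The states whose level is divisible by $M$ are called \emph{hubs}.
\end{definition}

The oriented lattice $\ZZ^d$ and the chains of graphs in~\cite[Example~2]{ALMSZ} have period $1$. So does the tree in which every vertex has one parent and $d$ children.

Following~\cite{ALMSZ}, two states are \emph{equivalent} if their descendants induce isomorphic directed graphs. The graph is \emph{weakly transitive} if there is a state $z^*$ such that, from any initial state, each player can force a visit to a state equivalent to $z^*$ after a uniformly bounded even number of stages.

\begin{remark}\label{rem:odd}
A periodic graph with odd period $M$ is weakly transitive. Indeed, from any state, the token is on a hub after some even number of stages smaller than $2M$, whatever the players do. For even $M$, this argument only covers initial states of even level.
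\end{remark}

\subsection{Main results}

Our first result holds for every payoff distribution as above, including fair coin flips.

\begin{theorem}\label{thm:1}
For every $\eps>0$, there is a periodic graph with even period, depending on $\mu$ and $\eps$, such that from every hub, almost surely,
\[
\liminf_{n\to\infty}V_n\le\eps\qquad\text{and}\qquad\limsup_{n\to\infty}V_n\ge1-\eps\,.
\]
\end{theorem}

For the second result, let $X_1,X_2,\dots$ be independent with law $\mu$, and set
\[
\alpha_w\defas\tfrac12\,\EE\big[\max(X_1,\dots,X_w)+\min(X_1,\dots,X_w)\big]\,,\qquad w\ge1\,.
\]

\begin{theorem}\label{thm:2}
For every $\eps>0$, there is a periodic and weakly transitive graph, depending on $\mu$ and $\eps$, such that from every hub, almost surely,
\[
\liminf_{n\to\infty}V_n\le\inf_w\alpha_w+\eps\qquad\text{and}\qquad\limsup_{n\to\infty}V_n\ge\sup_w\alpha_w-\eps\,.
\]
If $\mu$ is not symmetric about its mean, then $\inf_w\alpha_w<\sup_w\alpha_w$, so $(V_n)$ almost surely diverges when $\eps$ is small enough.
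\end{theorem}

For example, Bernoulli payoffs with parameter $q$ have $\alpha_1=q$ and $\alpha_w\to1/2$.

\paragraph{Outline of the proofs.}
Both graphs encode an auxiliary game played in rounds. A player who acts in a round normally loses that round. The exception is the action of \emph{holding} the position fixed, which wins at a sparse random set of hubs. Among exponentially many positions, there is one at which holding wins throughout the game, and each player tries to reach such a position.

To do so, she \emph{writes} a long address in a tree of her own. Each time she writes, the opponent adds a \emph{lock} of his choice to the position, which keeps her from controlling where she arrives. Locks can be removed only after a \emph{truce}, that is, a round in which nobody acts. Either player can delay the truce, but only by paying. The truce then starts a race in which Player~2 has priority. At some scales she can remove Player~1's locks quickly, and she wins. At other scales she cannot, and Player~1 has time to erase her address and win. The locks are stored in a group, and its word metric is the only ingredient that depends on the scale.

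A winning strategy cannot simply be repeated, because it works only from a typical hub. An opponent with a much longer horizon can afford to lose many repetitions while steering the token to exceptional hubs.

\paragraph{Perspectives.}
We do not know whether the value can diverge on a vertex-transitive graph. Our construction also relies on moves towards the parent in a tree, which forget information. We do not know whether there is an example in which a group of automorphisms acts freely and transitively on the hubs.

\paragraph{Plan of the paper.}
Section~\ref{sec:classical} collects standard facts. Section~\ref{sec:aux} defines the auxiliary game and states its main property, Proposition~\ref{prop:main}. Theorems~\ref{thm:1} and~\ref{thm:2} are deduced from it in Sections~\ref{sec:thm1} and~\ref{sec:thm2}, and the proposition is proved in Section~\ref{sec:prop}.

\section{Classical results}\label{sec:classical}

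The first lemma is a union bound over subsets.

\begin{lemma}\label{lem:union}
If each of $N$ independent events has probability at most $q\le1$, then for every real $x\ge0$, the probability that at least $x$ of them occur is at most $2^Nq^x$.
\end{lemma}

The second is a form of the fact that expected order statistics determine a distribution~\cite{Hoe}.

\begin{lemma}\label{lem:sym}
If $\alpha_w=\alpha_1$ for all $w\ge 1$, then $\mu$ is symmetric about its mean.
\end{lemma}
\begin{proof}
Let $\xi$ be the quantile function of $\mu$. Then $2\alpha_w=\int_0^1(\xi(s)+\xi(1-s))\,ws^{w-1}\,ds$. So the bounded function $\xi(s)+\xi(1-s)-2\alpha_1$ is orthogonal to all polynomials, and it vanishes almost everywhere.
\end{proof}

Finally, let $\Lambda$ be a group and let $P$ be a group of permutations of a set $I$. The \emph{wreath product} $\Lambda\wr P$ consists of the pairs $(f,\pi)$, where $f\colon I\to\Lambda$ has finite support and $\pi\in P$, with the product
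\[
(f,\pi)(f',\pi')=\big(f\cdot(f'\circ\pi^{-1}),\,\pi\pi'\big)\,.
\]
We call $f(a)$ the \emph{entry at $a$}. We identify $\pi$ with $(1,\pi)$, and we write $[\lambda]_a$ for the element with trivial permutation, entry $\lambda$ at $a$, and trivial entries elsewhere. Then $\pi[\lambda]_a\pi^{-1}=[\lambda]_{\pi(a)}$. Multiplying $(f,\pi)$ on the right by $[\lambda]_a$ multiplies its entry at $\pi(a)$ on the right by $\lambda$.

\section{The auxiliary game}\label{sec:aux}

Let $\theta$ be a large integer, and set
\[
D\defas\theta^{13},\qquad J\defas2\theta^{16},\qquad K\defas\theta^{30},\qquad \nu_k\defas\theta^{18k}\quad(k\ge1)\,.
\]
All inequalities below are claimed for $\theta$ large enough, uniformly in $k$. We write $\ZZ_K=\ZZ/K\ZZ$.

\subsection{The group of locks}

The next construction uses a Houghton group~\cite{Hou}. Permutational wreath products are a known source of groups with scale-dependent geometry, see for example~\cite{BE}.

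\begin{lemma}\label{lem:group}
There are a countable group $W$, a set $S=S^{-1}\subseteq W$ with $1\in S$ and $|S|\le6K$, an element $c$, \emph{short locks} $u_{j,\kappa}\in W$ and \emph{long locks} $v_\kappa\in W$, where $j\in\{1,2\}$ and $\kappa\in\ZZ_K$, with the following properties for all $k\ge1$.
\begin{enumerate}[(a)]
\item Some homomorphism $\chi\colon W\to\ZZ$ vanishes on $S$ and on all locks, and has $\chi(c)=1$.
\item Elements of $S$ commute with all locks, and short locks commute with long locks. The value of a product of locks and elements of $S$ determines its sequence of short locks.
\item We have $c^{-1}ac\in S^3$ if $a\in S$ or $a$ is a short lock, and $c^{-1}v_\kappa c\in S^{J+1}$.
\item If $v$ is a product of exactly $\nu_k$ long locks, then $c^{-1}v^{-1}v_0^{\nu_k}c\in S^{6\nu_k}$.
\item There are maps $\phi_r\colon W\to\ZZ_K$, $r\ge1$, such that the following holds for $n=\theta^{17}\nu_k$. If $a$ is a product of locks and elements of $S$ whose long locks are $v_{\kappa_1},\dots,v_{\kappa_N}$ in this order, and if $s\in S^n$, then $\phi_r(acs)=\kappa_r$ for all $r\le N-2n/J$.
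\end{enumerate}
\end{lemma}

\begin{proof}
Consider the set of integers
\[
E\defas J\ZZ\cup\bigcup_{k\ge1}\{-\nu_{k+1},\dots,-J\nu_k\}\,.
\]
Let $\tau$ be the permutation $a\mapsto a+1$ of $\ZZ$. Let $\eta$ send each point of $E$ to the next point of $E$ and fix all other integers. Put $H\defas\ZZ_K\wr\langle\tau,\eta\rangle$ and $b_\kappa\defas[\kappa]_0\in H$. Let $F$ be the free group on $2K$ letters $f_{j,\kappa}$. The group $L\defas H\times F$ is generated by the symmetric set $S_L$ consisting of $\tau^{\pm1}$, $\eta^{\pm1}$, all $b_\kappa$ and all $f_{j,\kappa}^{\pm1}$.

Next, let $I\defas\ZZ\sqcup\{o_0,o_1,\dots\}$. Let $\sigma$ add one on $\ZZ$ and fix every $o_a$, and let $\rho$ be the transposition of $0$ and $1$. Let $c$ fix the negative integers and act on the other points by
\[
\cdots\mapsto2\mapsto1\mapsto0\mapsto o_0\mapsto o_1\mapsto\cdots.
\]
Define $W\defas L\wr\langle\sigma,\rho,c\rangle$ and
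\[
S\defas\{1,\sigma,\sigma^{-1},\rho\}\cup\{[\lambda]_0:\lambda\in S_L\}\,,\qquad u_{j,\kappa}\defas[f_{j,\kappa}]_{o_0}\,,\qquad v_\kappa\defas[b_\kappa\tau^J]_{o_0}\,.
\]

(a) The permutation part of an element of $W$ maps $o_a$ to $o_{a+y}$ for some integer $y$ and all large $a$. Let $\chi$ be this integer.

(b) The commutation relations hold because $\sigma$ and $\rho$ fix $o_0$, because $o_0\ne0$, and because $H$ commutes with $F$. The entry at $o_0$ of the product is the product of the entries of its locks. Its $F$-component is the positive word listing the short locks.

(c) We have $c^{-1}\sigma c=\rho\sigma$ and $c^{-1}\rho c=\sigma\rho\sigma^{-1}$. For $\lambda\in L$, we have $c^{-1}[\lambda]_0c=\sigma[\lambda]_0\sigma^{-1}$ and $c^{-1}[\lambda]_{o_0}c=[\lambda]_0$.

(d) The element
\begin{equation}\label{eq:locks}
b_{\kappa_1}\tau^J\cdots b_{\kappa_N}\tau^J\in H
\end{equation}
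has permutation part $\tau^{JN}$, entry $\kappa_r$ at $J(r-1)$ for $1\le r\le N$, and no other non-zero entry. Hence $c^{-1}v^{-1}v_0^{\nu_k}c=[h]_0$, where $h\in H$ has trivial permutation part and is supported on $\{-J,-2J,\dots,-J\nu_k\}$. Now $E\cap[-J\nu_k,-1]=\{\eta^{-1}(0),\dots,\eta^{-R}(0)\}$ with $R\le2\nu_k$, since each of its points is a multiple of $J$ or lies in $[-\nu_k,-1]$. Therefore
\[
h=\eta^{-1}b_{\lambda_1}\,\eta^{-1}b_{\lambda_2}\cdots\eta^{-1}b_{\lambda_R}\,\eta^{R}
\]
for suitable $\lambda_1,\dots,\lambda_R\in\ZZ_K$. This word has length at most $6\nu_k$.

(e) To define $\phi_r(g)$, take the entry of $g$ at $o_0$, then its $H$-component, and then the entry of this component at $J(r-1)$. For $g=acs$, the $H$-component is the element~\eqref{eq:locks} multiplied on the right by at most $n$ generators of $H$. These change entries only at points $JN+\pi(0)$, where $\pi$ is a product of at most $n$ of the permutations $\tau^{\pm1},\eta^{\pm1}$. None of these four permutations jumps over a point of $E$, and $E$ contains the $n+1$ integers of $[-2n,-n]$. Thus $\pi(0)\ge-2n$. Since $J(r-1)<JN-2n$, the entry at $J(r-1)$ is still $\kappa_r$.
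\end{proof}

\subsection{Rules of the game}

Let $\TT$ be the tree in which every vertex has one parent and two children. Each vertex counts as its own ancestor and its own descendant. A \emph{position} is a triple $(y_1,y_2,g)\in\TT\times\TT\times W$. A \emph{hub} of the auxiliary game is a position together with a time $t\in\ZZ$. Each round increases the time by one. Player~$i$ has three kinds of actions, with the following parameters.
\[
\begin{array}{c|ccc}
 & Q_i & U_i & C_i\\\hline
i=1 & \theta^{21} & \theta^{22} & \theta^{11}\\
i=2 & \theta^{27} & \theta^{10} & 1
\end{array}
\]
\begin{itemize}
\item \emph{Hold.} The position does not change.
\item \emph{Repair.} Player~$i$ replaces $y_i$ by a descendant at distance at most $\theta^{11}$, replaces $y_{3-i}$ by an ancestor at distance at most $U_i$, and replaces $g$ by an element of $gS^{C_i}$.
\item \emph{Write.} Player~$i$ replaces $y_i$ by a descendant at distance exactly $Q_i$. The opponent then chooses $\kappa$ and multiplies $g$ on the right by $u_{3-i,\kappa}$. If the writer is Player~2, then Player~1 also multiplies $g$ on the right by a long lock of his choice.
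\end{itemize}
In each round, six offers are made in the following order, where the index names the player:
\[
\text{hold}_1,\quad\text{hold}_2,\quad\text{repair}_2,\quad\text{repair}_1,\quad\text{write}_2,\quad\text{write}_1\,.
\]
The first offer to be accepted is carried out, and the round ends. If all six are declined, the round is a \emph{truce} and $g$ is replaced by $gc$.

The \emph{outcome} of a round is the list of all choices made in it. A round has fewer than
\[
\Delta\defas\lfloor\exp(\theta^{27})\rfloor
\]
outcomes. The rules are invariant under time shifts, parent-preserving automorphisms of the two trees, and left multiplication in $W$. Together, these maps act transitively on the hubs.

Now fix one player, Player~$i$. Suppose that each hub is marked as a \emph{trap}, as a \emph{prize}, or as neither. We say that Player~$i$ \emph{concedes} a round in each of the following cases:
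\begin{itemize}
\item Player~$i$ repairs or writes, or the round is a truce;
\item Player~$i$ holds at a hub that is not a prize;
\item the opponent holds at a trap.
\end{itemize}
For use in Section~\ref{sec:thm2}, we also let the opponent \emph{skip} any round before the offers are made. A skipped round leaves the position unchanged and is not conceded.

\begin{proposition}\label{prop:main}
Fix $p\in(0,1)$ and let $\theta$ be large enough in terms of $p$. Fix $i\in\{1,2\}$ and $k\ge1$, and let
\[
n=\theta^{17}\nu_k\ \text{ if } i=1\,,\qquad n=\theta^{13}\nu_k\ \text{ if } i=2\,.
\]
Suppose that the hubs are marked independently, each being a trap with probability at most $e^{-pD}$ and a prize with probability at least $p^{D+1}$. Then, from any given hub, with probability at least $1-4e^{-n/\theta}$, Player~$i$ has a strategy that concedes at most $14n/\theta$ of the first $n$ rounds, whatever the opponent does.
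\end{proposition}

\section{Even period: proof of Theorem~\ref{thm:1}}\label{sec:thm1}

Fix $\eps\in(0,1/2)$ and an odd integer $\ell\ge19/\eps$, and put $M\defas\ell+17$. A \emph{track} is a directed path with $\ell$ vertices. It is \emph{good for Player~1} if all its payoffs are at least $1-\eps$, and \emph{good for Player~2} if they are all at most $\eps$. Choose $p\in(0,1)$ such that both events have probability at least $p$. Then take $\theta\ge15/\eps$ large enough in terms of $p$.

We add one last decision to each round of the auxiliary game. After a hold, the opponent of the holder chooses one of $D$ tracks. After a repair or a write, the opponent of the acting player chooses one of $K$ tracks. After a truce there is a single track. A round now contains at most eight decisions: six offers, the choice of locks, and the choice of a track.

The graph $\Gamma$ is obtained by attaching to each hub the decision tree of its round. Each of the eight decisions is given two consecutive stages and is made at the stage that belongs to the deciding player. At all unused stages the out-degree is one. Each branch continues after these $16$ stages with a track of its own, followed by an edge to the next hub prescribed by the rules. Since $M$ is even, Player~1 moves first in every round.

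Give level $Mt$ to the hubs of time $t$. The symmetries of the auxiliary game extend to automorphisms of $\Gamma$, and each hub has finitely many attached vertices. So $\Gamma$ is periodic with period $M$. Its out-degrees are clearly bounded. Its in-degrees are bounded too, since a round moves each tree coordinate by a bounded distance and multiplies $g$ by an element of a fixed finite set.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Fix $i$, $k$ and $n$ as in Proposition~\ref{prop:main}; ``good'' will mean good for Player~$i$. Mark a hub as a trap if none of the $D$ tracks following a hold of the opponent is good. Mark it as a prize if it is not a trap and all $D$ tracks following a hold of Player~$i$ are good. These marks satisfy the assumptions of the proposition.

Call a hub \emph{faulty} if, for some outcome in which the opponent repairs or writes, none of the $K$ tracks is good. Hubs are faulty independently, each with probability at most $\Delta e^{-pK}\le e^{-\theta^{29}}$. By Lemma~\ref{lem:union}, the probability that some sequence of $n$ rounds from the initial hub meets at least $n/\theta$ faulty hubs is at most
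\begin{equation}\label{eq:faulty}
\Delta^n\,2^ne^{-\theta^{28}n}\le e^{-n}.
\end{equation}

In every round that is not conceded and starts at a non-faulty hub, Player~$i$ can make the token cross a good track. Hence, with probability at least $1-5e^{-n/\theta}$, Player~$i$ can ensure that at least $(1-15/\theta)n\ge(1-\eps)n$ of the $n$ tracks crossed are good. For $i=1$ this gives
\[
V_{Mn}\ge(1-\eps)^2\,\ell/M\ge1-3\eps\,,
\]
and for $i=2$ it gives $V_{Mn}\le3\eps$. By the Borel--Cantelli lemma, almost surely these bounds hold, at their respective horizons, for all large $k$. Replacing $\eps$ by $\eps/3$ finishes the proof.
\end{proof}

\section{Odd period: proof of Theorem~\ref{thm:2}}\label{sec:thm2}

When the period is odd, the first mover changes from one round to the next, so the graph cannot assign the two roles. We let the players claim their roles, and we make a false claim costly.

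\begin{proof}[Proof of Theorem~\ref{thm:2}]
Fix $\eps\in(0,1/2)$, and choose $w_1,w_2$ with $\alpha_{w_1}\ge\sup_w\alpha_w-\eps$ and $\alpha_{w_2}\le\inf_w\alpha_w+\eps$. Let $\ell\ge19/\eps$ be even. A \emph{$w$-track} consists of an entry vertex followed by $\ell$ layers of $w$ vertices, with all edges from the entry to the first layer and from each layer to the next. For either order of play, the value of crossing these layers is a sum of $\ell$ independent terms, which are alternately the maximum and the minimum of a layer. Call the $w$-track \emph{typical} if both values lie within $\eps\ell$ of $\alpha_w\ell$. By the law of large numbers, we may take $\ell$ so large that this has probability at least $9/10$ for $w\in\{w_1,w_2\}$. Then choose $p$ and $\theta$ as in Section~\ref{sec:thm1}.

Each round now begins with two extra stages, in which the first mover and then the second mover name a role in $\{1,2\}$.
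\begin{itemize}
\item If the names differ, the round continues as in Section~\ref{sec:thm1}, with each player acting in the role that he or she named.
\item If both name $i$, the position does not change, and the token crosses one of $2K+1$ disjoint $w_i$-tracks. The first mover selects $K+1$ of them and the second mover picks one of those. Forced moves bring the token to its entry at stage $18$ of the round. All vertices of its last layer lead to the next hub.
\end{itemize}
As before, this graph is periodic and has bounded degrees. Its period $M=\ell+19$ is odd, so it is weakly transitive by Remark~\ref{rem:odd}.

Let Player~$i$ always name role $i$. Then every round is either played with the correct roles or skipped by the opponent. Define traps, prizes and faulty hubs as before, using the branch of the round in which the roles are correct. In addition, call a hub faulty if more than $K$ of its $w_i$-tracks used when both players name $i$ are not typical. By Lemma~\ref{lem:union}, this has probability at most $2^{2K+1}10^{-K-1}\le(2/5)^K$, so~\eqref{eq:faulty} still holds. In a skipped round at a non-faulty hub, Player~$i$ can force a typical track, whether moving first or second.

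Take $n$ as in Proposition~\ref{prop:main}. With probability at least $1-5e^{-n/\theta}$, Player~$i$ can therefore ensure a good track or a typical $w_i$-track in at least $(1-\eps)n$ rounds. This gives $V_{Mn}\ge\alpha_{w_1}-3\eps$ for $i=1$, and $V_{Mn}\le\alpha_{w_2}+3\eps$ for $i=2$. The Borel--Cantelli lemma yields the two bounds of the theorem with $4\eps$ in place of $\eps$. The last assertion is Lemma~\ref{lem:sym}.
\end{proof}

\section{Winning strategies: proof of Proposition~\ref{prop:main}}\label{sec:prop}

By symmetry, we may start at time $0$ with $g=1$. In this section, ``she'' refers to Player~$i$, and $j\defas3-i$ is her opponent. We only consider the rounds played at times $0,\dots,n-1$ and the hubs at which they start. We first describe her strategy up to the choice of targets and locks, and then make these choices in three lemmas.

\subsection{Attempts and repairs}

Put $m\defas\theta^{14}n/Q_i$. Thus $m=n/\theta^7$ if $i=1$, and $m=n/\theta^{13}=\nu_k$ if $i=2$. Until the first truce, time is divided into \emph{attempts} of $\theta m$ rounds; note that $\theta m$ divides $n$.

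Suppose that an attempt starts at a hub $z$ with position $(y_1^0,y_2^0,g^0)$. Player~$i$ selects a \emph{target} $x$, which is a descendant of $y_i^0$ at distance $\theta^{14}n$. She accepts to write, always towards $x$, until she has written $m$ times in this attempt. She declines all other offers. If the attempt ends without a truce, she starts a new one.

If a truce occurs, then she has completed her $m$ writes. Her \emph{goal} is now the position with $y_i=x$, $y_j=y_j^0$ and $g=g^*$, where
\[
g^*\defas g^0c\ \text{ if } i=1\,,\qquad g^*\defas g^0v_0^mc\ \text{ if } i=2\,.
\]
She accepts only repairs until the goal is reached, and from then on she accepts to hold. By the order of the offers, there is no further write or truce, and the goal is never left once reached. If $i=2$, the opponent can only hold or skip after the truce.

The opponent moves $y_i$ only to ancestors and $y_j$ only to descendants. So $y_i$ remains an ancestor of $x$, and $y_j$ remains a descendant of $y_j^0$. Let $d_1$ be the distance from $y_i$ to $x$, let $d_2$ be the distance from $y_j$ to $y_j^0$, and let $d_3$ be the least $d$ with $g^*\in gS^d$. The \emph{first phase} runs from the truce until the first hub at which $d_2=0$. During it, her repairs reduce $d_2$ as much as possible and change nothing else. The rest of the game is the \emph{second phase}, in which her repairs reduce each of $d_1,d_2,d_3$ as much as possible. Ties are broken by a fixed rule depending only on the position and the goal.

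\begin{lemma}\label{lem:repair}
Whatever the choices of targets and locks, $d_1\le\theta^{10}n$ at all times after the truce, and Player~$i$ makes at most $7n/\theta$ repairs.
\end{lemma}
\begin{proof}
Let $\bar d_r$ be the value of $d_r$ just after the truce plus all its later increases.

Suppose that $i=1$, so that an attempt has $n/\theta^6$ rounds. Just after the truce, $g=g^0ac$, where $a$ is the product of the earlier increments of the attempt. Thus $g^{-1}g^*=c^{-1}a^{-1}c$, and by Lemma~\ref{lem:group}(c) each round of the attempt contributes at most $J+4$ to $d_3$. Player~2 makes at most $n$ repairs in total. Hence
\[
\bar d_1\le\theta^{10}n\,,\qquad\bar d_2\le\theta^{27}\frac{n}{\theta^6}+\theta^{11}n\le2\theta^{21}n\,,\qquad\bar d_3\le(J+4)\frac{n}{\theta^6}+n\le3\theta^{10}n\,.
\]

Suppose that $i=2$. An attempt has $n/\theta^{12}$ rounds, and no distance increases after the truce. By Lemma~\ref{lem:group}(b), just after the truce $g=g^0avc$, where $v$ is a product of exactly $\nu_k$ long locks and $a$ is a product of at most $\theta^{11}n/\theta^{12}$ short locks and elements of $S$. Then $g^{-1}g^*=(c^{-1}a^{-1}c)(c^{-1}v^{-1}v_0^{\nu_k}c)$. Using Lemma~\ref{lem:group}(c) and~(d) for the last bound, we get
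\[
\bar d_1\le\theta^{22}\frac{n}{\theta^{12}}=\theta^{10}n\,,\qquad\bar d_2\le\theta^{21}\frac{n}{\theta^{12}}=\theta^9n\,,\qquad\bar d_3\le\frac{3n}{\theta}+6\nu_k\le\frac{4n}{\theta}\,.
\]

Each of her repairs, except possibly the last one of each phase, reduces some distance by the full permitted amount. In both cases their number is therefore at most
\[
\bar d_1/\theta^{11}+\bar d_2/U_i+\bar d_3/C_i+2\le6n/\theta+2\le7n/\theta\,.\qedhere
\]
\end{proof}

\subsection{Traps after the truce}

Put $B\defas\exp(\theta^{23/2})$. Suppose that the target is fixed and that Player~$i$ follows the above rules, with arbitrary locks. Then a round has at most $2^{Q_j}K^2\le e^{Q_j}$ outcomes in which the opponent writes. It has at most $B$ other outcomes: there are at most $2^{\theta^{11}+1}(\theta^{22}+1)(6K)^{\theta^{11}}$ repairs of the opponent, at most $K^2$ writes of Player~$i$, and at most five further outcomes.

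A \emph{$(z,x)$-play} is a sequence of rounds from $z$ up to time $n$ in which Player~$i$ starts an attempt with target $x$, a truce occurs in this attempt, and she follows the above rules with arbitrary locks. A sequence of rounds is \emph{light} if the opponent writes fewer than $2\theta^{11}n/Q_j$ times in it. From any point of a $(z,x)$-play, the number of light ways to complete it is at most
\begin{equation}\label{eq:light}
2^nB^n\exp(2\theta^{11}n)\le B^{2n}.
\end{equation}
If $i=2$, every $(z,x)$-play is light, since it has at most $n/\theta^{12}$ writes. If $i=1$, light means that Player~2 writes fewer than $2m_0$ times, where
\[
m_0\defas n/\theta^{16}=2n/J\,.
\]

Call a set of at most $n$ hubs \emph{dangerous} if it contains at least $n/\theta$ traps. By Lemma~\ref{lem:union}, every fixed family of at most $B^{4n}$ sets of at most $n$ hubs satisfies
\begin{equation}\label{eq:danger}
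\PP(\text{some set of the family is dangerous})\le B^{4n}\,2^n\exp(-p\theta^{12}n)\le e^{-n}.
\end{equation}

We say that the target $x$ is \emph{safe for $z$} if the following three conditions hold.
\begin{enumerate}[(S1)]
\item The goal position is a prize at each of the times $0,\dots,n-1$.
\item No light $(z,x)$-play visits a dangerous set after its truce.
\item If $i=1$, no $(z,x)$-play visits a dangerous set in its second phase.
\end{enumerate}

\begin{lemma}\label{lem:target}
With probability at least $1-e^{-n}$, every hub at which an attempt can start has a safe target.
\end{lemma}
\begin{proof}
Fix $z$ and $x$. By~\eqref{eq:light}, condition (S2) concerns at most $B^{2n}$ sets.

For (S3), consider the first hub of the second phase. It has $y_2=y_2^0$. There are at most $n$ choices for its time and, by Lemma~\ref{lem:repair}, at most $\theta^{10}n+1$ choices for $y_1$. There are at most $B^n$ choices for $g$, since each earlier round multiplies $g$ by $c$, by an element of $S$, or by one or two locks. The later rounds contain no write, so they have at most $B^n$ sequences of outcomes. Hence (S3) concerns at most $B^{3n}$ sets.

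Conditionally on (S1), the marks remain independent and each hub is still a trap with probability at most $e^{-pD}$. So~\eqref{eq:danger} shows that $x$ is safe with probability at least $\frac12p^{(D+1)n}$.

By Lemma~\ref{lem:repair}, this event involves only hubs whose coordinate $y_i$ is an ancestor of $x$ at distance at most $\theta^{10}n$. Choose one target below each descendant of $y_i^0$ at distance $(\theta^{14}-\theta^{10})n$. These targets involve disjoint sets of hubs, so they are safe independently. The probability that none is safe is at most
\[
\exp\left(-\tfrac12\,2^{(\theta^{14}-\theta^{10})n}\,p^{(\theta^{13}+1)n}\right)\le\exp(-e^{\theta n})\,.
\]
A union bound over the at most $n\Delta^n$ possible hubs $z$ finishes the proof.
\end{proof}

The plays that are not light occur only for $i=1$. Their first phase is controlled by the long locks.

\begin{lemma}\label{lem:long}
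Let $i=1$. With probability at least $1-e^{-n}$, Player~1 can choose the long locks so that the following holds, whatever the targets and the short locks. If the play from the start of the last attempt contains a truce and is not light, then its first phase does not visit a dangerous set.
\end{lemma}
\begin{proof}
Consider a beginning $h$ of the game, with current target $x$, which stops just as Player~2 makes a write and before the locks are chosen. Suppose that the number of this write within the current attempt is a positive multiple of $m_0$. A \emph{$\kappa$-completion} of $h$ is a continuation up to time $n$, following the above rules, in which:
\begin{itemize}
\item this write receives the long lock $v_\kappa$, and all other locks are arbitrary;
\item a truce occurs in the current attempt;
\item Player~2 makes at least $m_0$ and fewer than $2m_0$ further writes.
\end{itemize}
Call $\kappa$ \emph{bad} if the first phase of some $\kappa$-completion visits a dangerous set. By~\eqref{eq:light} there are at most $KB^{2n}$ such completions. By~\eqref{eq:danger}, $\kappa$ is bad with probability at most $e^{-n}$.

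Let the present long lock be the $r$-th since time $0$. During the first phase, only Player~2 changes $g$, and she uses one element of $S$ per round. So every hub in the first phase of a $\kappa$-completion has $g=acs$ as in Lemma~\ref{lem:group}(e), with $N\ge r+m_0=r+2n/J$. Thus $\phi_r(g)=\kappa$. Different values of $\kappa$ therefore involve disjoint sets of hubs, and all $K$ values are bad with probability at most $e^{-Kn}$. There are at most $n\Delta^n2^{\theta^{14}n}$ pairs $(h,x)$. Hence, with probability at least $1-e^{-n}$, every pair has a value that is not bad.

Player~1 uses such a value at these writes and $v_0$ at all others. Suppose that Player~2 writes $N'\ge2m_0$ times in the attempt containing the truce. Then the play is a completion for her write with number $(\lfloor N'/m_0\rfloor-1)m_0$, and the lock chosen there was not bad.
\end{proof}

\subsection{Traps before the truce}

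By Lemma~\ref{lem:group}(a), the hubs visited up to the truce have $\chi(g)=0$. The later hubs and the goals have $\chi(g)=1$. The events and choices in Lemmas~\ref{lem:target} and~\ref{lem:long} depend only on the marks of hubs with $\chi(g)=1$. We condition on these marks and fix her targets and long locks as functions of the past play. Only her short locks remain to be chosen.

\begin{lemma}\label{lem:short}
With conditional probability at least $1-2e^{-n/\theta}$, Player~$i$ can choose her short locks so that at most $3n/\theta$ traps with $\chi(g)=0$ are visited.
\end{lemma}
\begin{proof}
A \emph{history} is a sequence of fewer than $n$ rounds from the initial hub, without truce, that is compatible with the choices fixed so far. A \emph{stretch} from a history $h$ is an extension of $h$ to a history, by zero or more rounds in which the opponent does not write. Its hubs are the last hub of $h$ and all the later ones. Let $Y(h)$ be the maximum of $0$ and of
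\[
(\text{number of traps of the stretch})-(\text{number of hubs of the stretch})/\theta
\]
over all stretches from $h$. At most $B^l$ stretches from $h$ have $l$ hubs. By Lemma~\ref{lem:union}, for all $y\ge0$,
\begin{equation}\label{eq:Y}
\PP(Y(h)>y)\le\sum_{l\ge1}(2B)^l\exp\big(-pD(y+l/\theta)\big)\le e^{-y}.
\end{equation}

When the opponent writes, the $K$ short locks available to Player~$i$ lead to $K$ histories $h_\kappa$. She chooses one that minimizes $Y(h_\kappa)$; in the very last round her choice is irrelevant. Denote the minimum by $Y^*$.

Along a stretch she adds no short lock. By Lemma~\ref{lem:group}(b), the sequence of her short locks $u_{i,\kappa}$ can be read from the current hub. So two histories in which these sequences differ have stretches with disjoint hubs. This has two consequences. First, the $K$ variables $Y(h_\kappa)$ are independent, so $\PP(Y^*>y)\le e^{-Ky}$ and $\EE[e^{KY^*/2}]\le2$. Second, the variables $Y^*$ attached to the successive writes of the opponent in one fixed history are independent, because the corresponding sequences have different lengths.

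By Markov's inequality and a union bound, the probability that the sum of these variables exceeds $n/\theta$ along some history is at most
\[
n\Delta^n\,2^n\exp\big(-Kn/(2\theta)\big)\le e^{-n}.
\]
By~\eqref{eq:Y}, the empty history has $Y>n/\theta$ with probability at most $e^{-n/\theta}$. Suppose that neither event occurs. The writes of the opponent cut the hubs visited up to the truce into stretches, with at most $n$ hubs in total. The number of traps among them is at most $n/\theta+Y(\varnothing)+\sum Y^*\le3n/\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
With probability at least $1-4e^{-n/\theta}$, the conclusions of Lemmas~\ref{lem:target} and~\ref{lem:short} hold, as does that of Lemma~\ref{lem:long} if $i=1$. Let Player~$i$ use safe targets and the locks given by these lemmas.

She writes at most $m$ times in each of at most $n/(\theta m)$ attempts, so at most $n/\theta$ times in all. There is at most one truce, and she makes at most $7n/\theta$ repairs by Lemma~\ref{lem:repair}. By (S1), she holds only at prizes. At most $3n/\theta$ traps are visited up to the truce. At most $2n/\theta$ traps are visited after it: this follows from (S2) if the play from the start of the last attempt is light, and from (S3) and Lemma~\ref{lem:long} otherwise. In total, she concedes at most $13n/\theta+1\le14n/\theta$ rounds.
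\end{proof}

\end{document}
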